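# Centre at the Mean: A Short Proof of the Error Bound for Freshness-weighted Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that rejoins a decentralised learning network holds an outdated model. Wang, Xiao and Anagnostopoulos proved that if it discounts every candidate model geometrically by staleness, its own included, then its aggregation error stays bounded however long it was away. Their proof computes the covariance matrix of the candidates and decomposes it at the youngest one. We prove the full theorem in two displayed lines, without a covariance calculation. Convexity bounds the drift error by the mean staleness. Deviations from that mean sum to zero, which bounds the mean itself. The same two lines improve the dependence on the number $m$ of neighbours from $m/e$ to $W(m/e)\sim\ln m$, where $W$ is the Lambert function. The resulting bound is tight up to an additive term independent of $m$. We also recover the lag-based guarantees and the companion lower bound.

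## 1 Introduction

In decentralised federated learning, clients improve their models by averaging with their neighbours. After an outage, the oldest model in a client's average is often the one it brought back. Wang et al. (2026a) address this with Self-inclusive Freshness-weighted Gossip (SFG), which gives a model of staleness $s$ a weight proportional to $\gamma^s$, whoever holds it.

**The theorem.** Their main guarantee is their Theorem 3. Under random-walk drift, the aggregate's drift error exceeds that of the freshest candidate by at most $m/(e\ln(1/\gamma))$ rounds' worth. Their Theorem 2 supplies the contrast: no such bound exists if the receiver gives itself the largest weight.

**This paper.** We prove the guarantee by following one number, the weighted mean staleness $\bar s$.

1. *Why does the mean control the error?* The squared norm is convex, so correlations between the candidates' drifts need not be known.
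2. *Why is the mean small?* Weighted deviations above and below $\bar s$ must balance. A candidate far above the mean has too little weight to contribute much. A candidate far below it has a great deal of weight. The freshest candidate therefore cannot be far below the mean.

**Contributions and evidence.**

- **A short proof at full strength** (Theorem 1). It uses no auxiliary proposition, and it needs only a second-moment bound on each candidate's drift.
- **The correct dependence on the degree** (Proposition 2). The proof gives a logarithmic bound with no extra step, and an example matches it.
- **One argument for all three rules** (Corollary 3). The lag-based rules SFG-L and SFG-Cut follow by a scalar induction.

Theorem 4 adds the lower bound, so that both halves of the separation are proved here. Appendix A contains every proof.

## 2 Related work

**Staleness-aware aggregation.** The model, the SFG rules and the theorems we reprove are due to Wang et al. (2026a). Their hard cut adapts the limited merging of Danner et al. (2023). A follow-up studies SFG-L experimentally on language models (Wang et al., 2026b). We know of no other proof of their Theorem 3. Our convexity step is standard, and Wang et al. (2026a) use it themselves for other statements, their Propositions 5(iv) and 8.

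**Means under exponential weights.** SFG weights are a softmax of negative staleness. The classical entropy argument bounds the gap between a softmax mean and the minimum by $\ln(m+1)$ times the temperature (see, for example, Høgsgaard et al., 2026, Lemma 3). This does not recover the SFG theorem, because $\ln(m+1)>m/e$ for $1\le m\le4$.

The sharp scalar constant $W(m/e)$ is also known. It occurs in the self-attention bound of Kim et al. (2021), and Lu et al. (2024, Lemma 14) derive it for softmax policies by locating a stationary point. We obtain it by centring instead. Subtracting a ratio's value to make a problem separable is familiar from fractional programming (Dinkelbach, 1967). None of these results is assumed below.

**Positioning.** Table 1 compares our argument with both of the arguments that Wang et al. (2026a) give for this bound.

*Table 1: What each proof uses.*

| Ingredient | Their Theorem 3 (ages) | Their Proposition 5(iv) (lags) | Here (both) |
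|---|:-:|:-:|:-:|
| Covariance matrix of the candidates | ✓ | – | – |
| Decomposition at the youngest candidate | ✓ | – | – |
| Matrix of missed increments | – | ✓ | – |
| Estimate of the normalising sum | ✓ | ✓ | – |
| Convexity of the squared norm | – | ✓ | ✓ |
| Centring at the mean | – | – | ✓ |
| $ue^{-u}\le1/e$ | ✓ | ✓ | ✓ |
| Constant obtained | $m/e$ | $m/e$ | $W(m/e)$ |

## 3 Problem setting

**Aggregation.** Fix a round $t$ and a receiver $i$. Its candidate set $S$ consists of $i$ and its $m$ available neighbours. Candidate $j$ has a model $x_j\in\mathbb R^d$ and an age $\tau_j\in\{0,1,\dots\}$, which counts the rounds it has missed since it last trained. The receiver forms $\sum_jw_jx_j$. Throughout, weights are non-negative and sum to one. The outage trace is fixed, so ages and weights are deterministic.

**Aggregation rules.** DFedAvg uses equal weights. Neighbour-only age-of-information (AoI) discounting uses unnormalised weights $1$ for the receiver and $\gamma^{\tau_j}$ for each neighbour. Given staleness values $s_j\ge0$, SFG uses

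$$
w_j=\frac{\gamma^{\Delta_j}}{\sum_{k\in S}\gamma^{\Delta_k}},\qquad \Delta_j=s_j-s_{\min},\qquad s_{\min}=\min_{k\in S}s_k, \tag{1}
$$

where $\gamma\in[0,1)$ and $0^0=1$. We write $\lambda=\ln(1/\gamma)$, and read $1/\lambda$ as $0$ when $\gamma=0$.

**Metric.** Let $c_t$ be the state that the network would have reached without outages. The aggregation error is

$$
\mathcal E(w)=\mathbb E\Big\|\sum_jw_jx_j-c_t\Big\|^2 .
$$

## 4 What the guarantee needs

We call random vectors $U,V$ *orthogonal* if $\mathbb E\langle U,V\rangle=0$. The constants $\sigma$ and $\delta$ are positive. For $z\ge0$, $W(z)$ is the non-negative solution of $ye^y=z$, so $W(z)\le z$.

### 4.1 A model of staleness

We work in the model of Wang et al. (2026a). Their zero-mean and zero-correlation conditions enter only through orthogonality, so we state them that way.

**Assumption 1 (Staleness).** Each candidate has the form $x_j=c_{t-\tau_j}+\varepsilon_j$. The dispersions $\varepsilon_j$ have second moment $\sigma^2$ and are orthogonal to one another and to every $c_r$. Moreover,

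$$
\mathbb E\langle c_t-c_{t-a},\,c_t-c_{t-b}\rangle=\delta^2\kappa(a,b)\ge0,
$$

and $\varphi(a)=\kappa(a,a)$ is non-decreasing and unbounded. *Random-walk drift* is the case $\kappa(a,b)=\min(a,b)$.

The upper bound needs less than this.

**Definition 1 (Valid staleness).** Numbers $s_j\ge0$ are *valid* if

$$
x_j-c_t=\varepsilon_j+p_j,\qquad \mathbb E\|\varepsilon_j\|^2=\sigma^2,\qquad \mathbb E\|p_j\|^2\le\delta^2s_j, \tag{2}
$$

with the $\varepsilon_j$ orthogonal to one another and to every $p_k$.

The $p_j$ may be correlated in any way. Under random-walk drift, ages are valid: take $p_j=c_{t-\tau_j}-c_t$, whose second moment is $\delta^2\tau_j$.

### 4.2 The upper bound: centre at the mean

**Theorem 1 (Error of SFG).** *For valid staleness values and any weights,*

$$
\mathcal E(w)\le\sigma^2\sum_jw_j^2+\delta^2\Big(s_{\min}+\sum_jw_j\Delta_j\Big). \tag{3}
$$

*For the SFG weights (1),*

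$$
\sum_jw_j\Delta_j\le\frac{W(m/e)}{\ln(1/\gamma)}\le\frac{m}{e\ln(1/\gamma)}. \tag{4}
$$

*With $s=\tau$, SFG equals neighbour-only AoI discounting if $\tau_i=0$, and it equals DFedAvg if all ages agree.*

Taking $s=\tau$ and omitting the middle term of (4) gives Theorem 3 of Wang et al. (2026a), for every candidate set, all ages and every $\gamma\in[0,1)$. Since $\sum_jw_j^2\le1$, the error has a bound that involves the receiver's age only through $\tau_{\min}$.

The middle term is the improvement. At $\gamma=1/2$ and $m=6$, it lowers the bound in (4) from $3.18$ rounds to $1.30$. At $m=100$, it lowers it from $53.1$ to $3.80$. Little more is possible.

**Proposition 2 (Sharpness).** *Let $m\ge1$ and $0<\gamma<1$.*

*(i) Some real staleness values give equality in the first inequality of (4).*

*(ii) Under Assumption 1 with random-walk drift and $t$ large enough, there are integer ages with $\tau_{\min}=0$ for which SFG has*

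$$
\mathcal E(w)\ge\sigma^2\sum_jw_j^2+\delta^2\Big(\frac{W(m/e)-1}{\lambda}-1\Big).
$$

Thus the full covariance matrix could improve our worst-case drift bound by at most $1+1/\lambda$ rounds, whatever the degree.

### 4.3 Inherited staleness: reuse the bound

Wang et al. (2026a) also give a dynamic model, in which missed progress passes between clients through averaging.

**Assumption 2 (Dynamic staleness).** The increments $\xi_t=c_{t+1}-c_t$ are mutually orthogonal with second moment $\delta^2$. Each model is $x_j^t=c_t+p_j^t+\varepsilon_j^t$. In each round, the dispersions have second moment $\sigma^2$ and are orthogonal to one another and to all increments. The persistent error $p_j$ and the *effective lag* $\ell_j$ start at zero and evolve by

$$
(p_j^{t+1},\ell_j^{t+1})=
\begin{cases}
\sum_kw_{jk}^t\,(p_k^t,\ell_k^t)&\text{if $j$ is available},\\
(p_j^t-\xi_t,\ \ell_j^t+1)&\text{otherwise},
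\end{cases}
$$

where $w_{jk}^t$ are the weights that $j$ uses in round $t$.

**Corollary 3 (Lags and cuts).** *Under Assumption 2, effective lags are valid, whatever weights were used earlier. Hence SFG-L, which is (1) with $s=\ell$, satisfies (3) and (4). Every rule supported on $\{j:\ell_j-\ell_{\min}\le L\}$, including SFG-Cut, satisfies*

$$
\mathcal E(w)\le\sigma^2\sum_jw_j^2+\delta^2(\ell_{\min}+L).
$$

This recovers their Proposition 5(iv), with the smaller constant, and the margin guarantee in their Proposition 7(iii).

### 4.4 The lower bound: keep one term

Let $v(a)=\sigma^2+\delta^2\varphi(a)$ be the mean squared error of a candidate of age $a$.

**Theorem 4 (Undiscounted receivers; Wang et al., 2026a, Theorem 2).** *Under Assumption 1, let $m\ge1$ and suppose that $w_i\ge w_j$ for all $j$.*

*(i) $\mathcal E(w)\ge v(\tau_i)/(m+1)^2$, which is unbounded in $\tau_i$.*

*(ii) Suppose also that the errors $x_j-c_t$ are mutually orthogonal and that the neighbours share an age $a<\tau_i$. If $w$ is not uniform, its error is strictly larger than that of DFedAvg.*

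The condition on $w$ holds for DFedAvg and for any rule that discounts only neighbours. For (i) we repeat the original argument, which we cannot shorten. For (ii), one identity replaces the original differentiation and also allows unequal neighbour weights.

## 5 Discussion and limitations

**What became simpler.** The original proof describes how every pair of candidates is correlated, and then discards that information through $\min(\Delta_j,\Delta_k)\le\Delta_j$. Ours never computes it. The logarithmic constant, obtained elsewhere by optimisation, follows here from the definition of a mean.

**Limitations of the simplification.** The original proof was already short, so the saving is modest in absolute terms. One could also shorten it by transplanting the convexity step from Proposition 5(iv) of the same paper. That would give a proof about as long as ours, with the constant $m/e$. Relative to that combination, centring gains sharpness rather than length.

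**Limitations of the theory.** As in the original, the bounds concern one aggregation in a stylised model. They do not establish convergence of training.

## 6 Conclusion

The SFG guarantee follows from two facts about a weighted mean: convexity bounds its squared norm, and deviations from it sum to zero. These give the theorem for ages and for lags, and they give the logarithmic order of its worst case.

## A Proofs

**Proof of Theorem 1.** Put $\bar s=\sum_jw_js_j=s_{\min}+\sum_jw_j\Delta_j$. Orthogonality and convexity give (3):

$$
\mathcal E(w)-\sigma^2\sum_jw_j^2=\mathbb E\Big\|\sum_jw_jp_j\Big\|^2\le\sum_jw_j\,\mathbb E\|p_j\|^2\le\delta^2\bar s .
$$

For (4), let $\gamma>0$ and put $u_j=\lambda(s_j-\bar s)$. Then $\sum_jw_ju_j=0$ and $w_j\propto e^{-u_j}$. One freshest candidate has $u_j=-\mu$, where $\mu=\lambda\sum_kw_k\Delta_k\ge0$. Each of the other $m$ has $u_je^{-u_j}\le1/e$, since $u\le e^{u-1}$ for all real $u$. Hence

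$$
0=\sum_ju_je^{-u_j}\le-\mu e^{\mu}+\frac me ,
$$

so $\mu\le W(m/e)\le m/e$. If $\gamma=0$, the left side of (4) is zero.

Finally, let $s=\tau$. If $\tau_i=0$, then $\Delta_j=\tau_j$, and (1) gives the AoI weights. If all ages agree, then $\Delta_j=0$, and (1) is uniform. ∎

**Proof of Proposition 2.** Give one candidate staleness $0$ and the other $m$ staleness $D$. Those $m$ have total weight $q(D)=m\gamma^D/(1+m\gamma^D)$, which decreases in $D$. Put $\omega=W(m/e)$ and $D_*=(1+\omega)/\lambda$. Then $m\gamma^{D_*}=me^{-1-\omega}=\omega$, so $q(D_*)=\omega/(1+\omega)$.

*(i)* At $D=D_*$, we have $\sum_jw_j\Delta_j=q(D_*)D_*=\omega/\lambda$.

*(ii)* Take the age $D=\lfloor D_*\rfloor$ and any $t\ge D$. The drift part of the aggregate's error is $q(D)(c_{t-D}-c_t)$, so $\mathcal E(w)=\sigma^2\sum_jw_j^2+\delta^2q(D)^2D$. Moreover,

$$
q(D)^2D\ge q(D_*)^2D_*-1=\frac{\omega^2}{(1+\omega)\lambda}-1\ge\frac{\omega-1}{\lambda}-1 .\qquad ∎
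$$

**Proof of Corollary 3.** We show $\mathbb E\|p_j^t\|^2\le\delta^2\ell_j^t$ by induction on $t$. Both sides start at zero. Averaging preserves the inequality by convexity. An offline round adds $\delta^2$ to both sides, because $p_j^t$ is a deterministic linear combination of $\xi_0,\dots,\xi_{t-1}$ and so is orthogonal to $\xi_t$. For the same reason, $p_j^t$ is orthogonal to the dispersions. Thus lags are valid and Theorem 1 applies. For a cut, $\sum_jw_j\Delta_j\le L$ in (3). ∎

**Proof of Theorem 4.** Being the largest of $m+1$ weights, $w_i$ is at least $1/(m+1)$.

*(i)* Every term of

$$
\mathcal E(w)=\sum_{j,k}w_jw_k\big(\sigma^2\mathbf 1[j=k]+\delta^2\kappa(\tau_j,\tau_k)\big)
$$

is non-negative. The term $j=k=i$ equals $w_i^2v(\tau_i)\ge v(\tau_i)/(m+1)^2$, and $v$ is unbounded because $\varphi$ is.

*(ii)* With orthogonal errors,

$$
\mathcal E(w)=v(a)\sum_jw_j^2+\big(v(\tau_i)-v(a)\big)w_i^2 ,\qquad v(\tau_i)\ge v(a)>0 .
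$$

Uniform weights uniquely minimise the first term. They also minimise the second among weights with $w_i\ge1/(m+1)$. ∎
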